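\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{rel\,int}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\f}{\mathbf f}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\zero}{\mathbf 0}

\title[The unimodular two-dimensional case via circulations]
{The Unimodular Two-Dimensional Case of\\ Gomory and Johnson's Infinite Group
Problem:\\ A Short Proof via Circulations}
\author{Claude}
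\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider minimal valid functions for the two-row infinite group problem that
are continuous and piecewise linear over the standard triangulation with vertex
set $\frac1q\Z^2$, with right-hand side at a vertex. Hildebrand, K\"oppe, and Xu
showed that for these functions, being a facet, being extreme, and having an
extreme restriction to $\frac1{mq}\Z^2$ are equivalent for every integer
$m\ge3$. We give a short, self-contained proof. It views additivity relations as
circulations on $K_{3,3}$. One lemma on circulations then replaces the
classification of additive faces and their elimination type by type.
\end{abstract}

\maketitle

\section{Introduction}

Many general-purpose cutting planes for integer programs are obtained by applying
a fixed function to the columns of a simplex tableau. The \emph{infinite group
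problem} of Gomory and Johnson \cite{GJ} is the standard model for such
\emph{cut-generating functions}. The strongest functions in this model are the
\emph{extreme functions} and the \emph{facets}. Both notions refer to an
infinite-dimensional space of competing functions, even when the function being
tested is piecewise linear. One would therefore like to recognize them from
finitely many function values.

\subsection{Recent Literature}
For one row, Basu, Hildebrand, and K\"oppe \cite{BHK1} showed that a continuous
piecewise linear minimal function with breakpoints in $\frac1q\Z$ is extreme
exactly when its restriction to $\frac1{4q}\Z$ is. The factor $4$ can be replaced
by any $m\ge3$ \cite[Theorem~8.6]{survey}, but not by $2$ \cite{KZsearch}.
K\"oppe and Zhou \cite{KZfacets} proved that extreme functions and facets
coincide among all continuous piecewise linear one-row functions.

For two rows, a restriction theorem on the standard triangulation was obtained in
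\cite{BHK2,BHK3} for \emph{diagonally constrained} functions. Hildebrand,
K\"oppe, and Xu \cite[Theorem~7.1]{HKX} removed this hypothesis, and theirs is
the only earlier proof of the general statement that we know. They sort the
additive faces into seven types. Five types are eliminated in successive rounds,
using higher-dimensional interval lemmas, a new ``hidden'' interval lemma, and
projections and liftings between function spaces on shrinking domains. The
remaining system of equations on edges is then discretized.

\subsection{Contributions}
We prove the theorem of \cite{HKX} in full (Theorem~\ref{thm:main}) without the
classification, the interval lemmas, or the elimination. The system of additivity
equations and its domain stay fixed throughout. Given a perturbation $\theta$
that vanishes on the grid $\frac1{mq}\Z^2$, we write down two further solutions
of this system. If the restricted function is extreme, they too must vanish on
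the grid.

The first solution takes the values $0,\pm1$ and marks the triangles on which
$\theta$ is not the sum of its restrictions to two edges. Hence there are no such
triangles, and on each triangle $\theta=\sum_j g_j\circ\ell_j$, where
$\ell_1,\ell_2,\ell_3$ are the linear forms defining the triangulation. The
second solution is $\sum_j g_j\circ\rho\circ\ell_j$, where $\rho$ is an arbitrary
odd map of $\R/\Z$ fixing $0$. A suitable $\rho$ moves any value that $\theta$
takes on an edge to a grid point, and so $\theta=0$.

The new point is that inserting $\rho$ preserves additivity on all faces for one
common reason (Lemma~\ref{lem:reparam}). Both constructions have predecessors.
The first is a discontinuous version of the equivariant perturbations on
triangles in \cite[Section~5]{BHK3}; compare Step~6a in \cite{HKX}. The second
extends to the whole plane the transfer of values from $\{t,1-t\}$ to
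$\{\frac1m,1-\frac1m\}$, which \cite[Lemma~5.3]{HKX} carries out for systems on
edges. Separability on triangles appears in \cite[Remark~2.3]{BHK3} and in
Step~5 of \cite{HKX}.

Apart from elementary convexity, we use three classical results without proof:
the Gomory--Johnson characterization of minimal functions, the integrality of
circulation polytopes, and Menger's theorem.

\subsection{Outline}
Section~\ref{sec:igp} contains definitions and two standard lemmas.
Section~\ref{sec:faces} identifies additive faces with circulation polytopes, and
Section~\ref{sec:equation} treats a functional equation on such polytopes.
Section~\ref{sec:perturb} gives the two constructions. The main result is stated
and proved in Section~\ref{sec:main}.

\section{The Infinite Group Problem}\label{sec:igp}

\subsection{Minimal functions, extreme functions and facets}
Let $G$ be a group with $\Z^2\subseteq G\subseteq\R^2$, and let
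$\f\in G\setminus\Z^2$. The \emph{feasible solutions} of the group problem
$R_\f(G,\Z^2)$ are the finitely supported functions $y\colon G\to\Z_+$ with
$\sum_\x \x\,y(\x)\in\f+\Z^2$. A function $\pi\colon G\to\R_+$ is \emph{valid} if
$\sum_\x\pi(\x)y(\x)\ge1$ for all feasible $y$. We write $P(\pi)$ for the set of
feasible $y$ that give equality. A valid function $\pi$ is
\begin{itemize}
\item \emph{minimal} if the only valid $\pi'\le\pi$ is $\pi$;
\item \emph{extreme} if $\pi=\frac12(\pi^1+\pi^2)$ with $\pi^1,\pi^2$ valid
  forces $\pi^1=\pi^2$;
\item a \emph{facet} if the only valid $\pi'$ with $P(\pi)\subseteq P(\pi')$ is
  $\pi$.
\end{itemize}

\begin{theorem}[Gomory and Johnson \cite{GJ}; see {\cite[Theorem~2.6]{survey}}]
\label{thm:minimal}
A function $\pi\colon G\to\R_+$ is a minimal valid function if and only if it
vanishes on $\Z^2$, is subadditive, and satisfies the symmetry condition
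$\pi(\x)+\pi(\f-\x)=1$ for all $\x\in G$. Such a function is $\Z^2$-periodic.
\end{theorem}

\subsection{The standard triangulation}
Fix a positive integer $q$ and put
\[
\Lambda=\tfrac1q\Z^2,\qquad
\ell_1(\x)=qx_1,\qquad \ell_2(\x)=qx_2,\qquad \ell_3(\x)=-q(x_1+x_2).
\]
The lines on which some $\ell_j$ is an integer cut out a triangulation $\cP_q$ of
$\R^2$ with vertex set $\Lambda$. Its \emph{lower} triangles are the
$\Lambda$-translates of $\frac1q\conv\{\zero,\be^1,\be^2\}$, and its \emph{upper}
triangles are their negatives. Its edges are the segments $[\bv,\bv+\bd]$ with
$\bv\in\Lambda$ and
\[
\bd\in D:=\tfrac1q\{\pm\be^1,\ \pm\be^2,\ \pm(\be^1-\be^2)\}.
\]
On each $\bd\in D$, the forms $\ell_1,\ell_2,\ell_3$ take the values $0,1,-1$ in
some order. The maps $\x\mapsto\bv\pm\x$ with $\bv\in\Lambda$ preserve $\cP_q$.
The face of $\cP_q$ that contains $\x$ in its relative interior is
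\begin{equation}\label{eq:I}
I(\x)=\{\y: \lfloor\ell_j(\x)\rfloor\le\ell_j(\y)\le\lceil\ell_j(\x)\rceil
\text{ for } j=1,2,3\}.
\end{equation}
A function is \emph{continuous piecewise linear over $\cP_q$} if it is affine on
every closed triangle.

\subsection{Additivities and perturbation functions}
Let $(\sigma_1,\sigma_2,\sigma_3)=(1,1,-1)$. By a \emph{triple} we always mean
$X=(\x^1,\x^2,\x^3)\in(\R^2)^3$ with $\sum_i\sigma_i\x^i=\zero$. For
$\theta\colon\R^2\to\R$, set
\[
\Delta\theta(X)=\sum_{i=1}^3\sigma_i\,\theta(\x^i),\qquad
E(\theta)=\{X:\Delta\theta(X)=0\}.
\]
From now on, $\f\in\Lambda\setminus\Z^2$, and $\pi$ is a minimal valid function
for $R_\f(\R^2,\Z^2)$ that is continuous piecewise linear over $\cP_q$. We use
the perturbation spaces
\begin{align*}
\bar\Pi&=\{\theta\colon\R^2\to\R \;:\; \theta\text{ is $\Z^2$-periodic},\
\theta(\f)=0,\ E(\pi)\subseteq E(\theta)\},\\
\bar\Pi_0&=\{\theta\in\bar\Pi \;:\; \theta|_\Lambda=0\}.
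\end{align*}
Their members need not be continuous. The next two lemmas are standard. The first
combines the argument behind the Facet Theorem \cite{GJ03,BHKM} with a continuity
argument, as is done for one row in \cite{KZfacets}. The second is one direction
of the finite extremality test \cite[Theorem~8.1]{survey}.

\begin{lemma}\label{lem:competitor}
If $\pi'$ is valid for $R_\f(\R^2,\Z^2)$ and $P(\pi)\subseteq P(\pi')$, then
$\pi'-\pi$ is continuous and belongs to $\bar\Pi$.
\end{lemma}

\begin{proof}
Let $\delta_\x$ be the indicator function of $\{\x\}$. The solutions $\delta_\f$
and $\delta_{\x+\z}+\delta_{\f-\x}$, for $\z\in\Z^2$, lie in $P(\pi)$ and hence
in $P(\pi')$. So $\pi'(\f)=1$, and $\pi'$ is periodic, symmetric, and at most
$1$. For a triple $X$, the feasible solution
$\delta_{\x^1}+\delta_{\x^2}+\delta_{\f-\x^3}$ has value $1+\Delta\pi(X)$ under
$\pi$ and value $1+\Delta\pi'(X)$ under $\pi'$. Therefore $\pi'$ is subadditive
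and $E(\pi)\subseteq E(\pi')$. Thus $\pi'-\pi\in\bar\Pi$.

For $\bd\in D$, the function $\pi$ is linear on $[\zero,\bd]$. Since
$E(\pi)\subseteq E(\pi')$, we get $n\pi'(s\bd)=\pi'(ns\bd)\le1$ for every
positive integer $n$ and $0\le s\le\frac1n$. Every $\w$ with
$\|\w\|_\infty\le\frac1{nq}$ is a sum of two such vectors $s\bd$. Subadditivity
now gives $|\pi'(\x+\w)-\pi'(\x)|\le\max\{\pi'(\w),\pi'(-\w)\}\le\frac2n$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $G=\frac1{mq}\Z^2$, where $m$ is a positive integer. If $\pi|_G$ is extreme
for $R_\f(G,\Z^2)$, then every $\theta\in\bar\Pi$ vanishes on $G$.
\end{lemma}

\begin{proof}
Let $\pi^\pm=(\pi\pm\varepsilon\theta)|_G$. As $E(\pi)$ contains
$(\zero,\zero,\zero)$ and all $(\x,\f-\x,\f)$, both functions vanish on $\Z^2$
and are symmetric. Modulo $\Z^2$ there are finitely many triples in $G$, and each
has $\Delta\pi>0$ or $\Delta\pi=\Delta\theta=0$. So $\pi^\pm$ are subadditive for
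small $\varepsilon>0$. They are then nonnegative, since
$mq\,\pi^\pm(\x)\ge\pi^\pm(mq\x)=0$. By Theorem~\ref{thm:minimal} they are valid,
and extremality gives $\pi^+=\pi^-$.
\end{proof}

\section{Additive Faces and Circulations}\label{sec:faces}

\subsection{Circulation polytopes}\label{sec:circ}
Consider a finite loopless directed graph with arc set $A$. A \emph{circulation}
is a vector $a\in\R^A$, with entries of either sign, whose inflow equals its
outflow at every node. For a circulation $a$, let
\[
Q(a)=\{b: b\text{ is a circulation and }
\lfloor a_e\rfloor\le b_e\le\lceil a_e\rceil\text{ for all }e\in A\}.
\]
The point $a$ satisfies strictly all the bounds with $a_e\notin\Z$. Hence
$\relint Q(a)$ consists of the points of $Q(a)$ that do the same. We need two
textbook facts (see, e.g., \cite{Schrijver}).
\begin{itemize}
\item \emph{Integrality.} The vertices of $Q(a)$ are integral, because the
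  incidence matrix of a directed graph is totally unimodular.
\item \emph{Menger's theorem.} If every cut separating two given nodes of an
  undirected multigraph has at least two edges, then these nodes are joined by
  two edge-disjoint paths.
\end{itemize}

\subsection{Triples as circulations}
To a triple $X$ we attach the $3\times3$ matrix
\begin{equation}\label{eq:matrix}
a(X)=\bigl(\sigma_i\,\ell_j(\x^i)\bigr)_{i,j}.
\end{equation}
This is a linear bijection from the triples onto the matrices whose rows and
columns all sum to zero. These matrices are the circulations on $K_{3,3}$, with
one arc from each row to each column. The integral ones correspond to the triples
in $\Lambda^3$. By \eqref{eq:I}, the polytope $Q(a(X))$ corresponds to
\[
F(X):=\{\text{triples }Y=(\y^1,\y^2,\y^3) : \y^i\in I(\x^i)\text{ for }i=1,2,3\}.
\]
This yields the following known properties; compare \cite[Lemma~4.4]{BHK3} and
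the total unimodularity argument in \cite[Section~3.2]{HKX}.

\begin{lemma}\label{lem:faces}
Let $X$ be a triple.
\begin{enumerate}
\item[(i)] The vertices of $F(X)$ lie in $\Lambda^3$, and $\relint F(X)$ consists
  of the triples $Y$ with $\y^i\in\relint I(\x^i)$ for all $i$.
\item[(ii)] If $I(\x^i)$ is a triangle, then each of its interior points equals
  $\y^i$ for some $Y\in\relint F(X)$.
\item[(iii)] If $X\in E(\pi)$, then $F(X)\subseteq E(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the properties of $Q(a(X))$. For (ii), the image of $F(X)$
under $Y\mapsto\y^i$ is, by (i), the convex hull of some vertices of the
triangle. It contains the interior point $\x^i$, so it is the whole triangle. A
linear map sends the relative interior of a polytope onto that of its image. For
(iii), $\Delta\pi$ is affine and nonnegative on $F(X)$, and it vanishes at
$X\in\relint F(X)$.
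\end{proof}

\section{A Functional Equation on Circulations}\label{sec:equation}

This section uses only Section~\ref{sec:circ} and applies to any graph as
described there. A \emph{profile} is a continuous function $g\colon\R/\Z\to\R$
with $g(0)=0$. We call a map $\rho\colon\R/\Z\to\R/\Z$ \emph{odd} if $\rho(0)=0$
and $\rho(-s)=-\rho(s)$ for all $s$; it need not be continuous. Real arguments of
$g$ and $\rho$ are read modulo $1$.

The proof below combines two known devices. One is the use of mixed differences
to isolate a term in a sum of ridge functions \cite{Pinkus}. The other is that a
series class of edges in a graph is the intersection of two cycles; compare the
treatment of these classes, under the name C1-sets, by Caporaso and Viviani
\cite{CV}.

\begin{lemma}[Reparametrization Lemma]\label{lem:reparam}
Let $a$ be a circulation, and let $g_c$, $c\in A$, be profiles such that
\begin{equation}\label{eq:fe}
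\sum_{c\in A}g_c(b_c)=0\qquad\text{for all }b\in Q(a).
\end{equation}
Then $\sum_{c\in A}g_c(\rho(a_c))=0$ for every odd map $\rho$.
\end{lemma}

\begin{proof}
Write $Q=Q(a)$ and $H=\{c\in A:a_c\notin\Z\}$. Arcs outside $H$ contribute zero
to both sums. Call $c,e\in H$ \emph{equivalent} if there is a sign $\varepsilon$
such that $b_c\equiv\varepsilon b_e\pmod 1$ for all $b\in Q$. Fix an equivalence
class $C$, an arc $e\in C$, and corresponding signs $\varepsilon_c$ for $c\in C$.
Define the profile
\[
h(s)=\sum_{c\in C}g_c(\varepsilon_c s).
\]
The class $C$ contributes $h(b_e)$ to \eqref{eq:fe}. Since $\rho$ is odd, it
contributes $h(\rho(a_e))$ to the sum in the conclusion. So it suffices to show
that $h=0$.

\smallskip
\emph{Step 1: Two cycles through $e$ that share only arcs of $C$.}
Take any cut separating the ends of $e$. The net flow of each $b\in Q$ across it
is zero, so the signed sum of $b_c$ over the arcs $c\in H$ in the cut is an
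integer. As $a_e\notin\Z$, the cut contains an arc of $H\setminus\{e\}$. If it
contains only one, then that arc is equivalent to $e$.

Now take $H\setminus\{e\}$, ignore directions, and double each arc of
$C\setminus\{e\}$. Every cut separating the ends of $e$ has at least two edges,
so Menger's theorem gives two edge-disjoint paths between these ends. Together
with $e$, they give two cycles of $H$, possibly equal, whose common arcs all lie
in $C$. Sending a unit of flow around each cycle produces circulations $u,u'$
supported in $H$ with
\[
u_e=u'_e=1,\qquad u_cu'_c=0\quad\text{for all }c\notin C.
\]

\emph{Step 2: A mixed difference.}
Let $b\in\relint Q$. For small $r>0$, the points $b$, $b+ru$, $b-ru'$, and
$b+ru-ru'$ lie in $Q$. Add the four instances of \eqref{eq:fe} with signs
$+,-,-,+$. All terms with $c\notin C$ cancel, and what remains is
\begin{equation}\label{eq:midpoint}
2h(s)=h(s+r)+h(s-r),\qquad\text{where }s=b_e.
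\end{equation}
Since $Q$ has integral vertices and $a_e\notin\Z$, the coordinate $b_e$ maps $Q$
onto $[\lfloor a_e\rfloor,\lceil a_e\rceil]$, and $\relint Q$ onto the interior
of this interval. Hence, for each $s\in(0,1)$, equation \eqref{eq:midpoint} holds
for all small $r>0$. If $h\ne0$, the smallest maximizer $s$ of $|h|$ on $[0,1]$
lies in $(0,1)$ and violates \eqref{eq:midpoint}.
\end{proof}

\section{Space of Perturbations and Separability}\label{sec:perturb}

Throughout this section, $\theta$ is a \emph{continuous} member of $\bar\Pi_0$.
By Lemma~\ref{lem:faces}(iii),
\begin{equation}\label{eq:onface}
\Delta\theta=0\text{ on }F(X)\qquad\text{for every }X\in E(\pi).
\end{equation}

\begin{definition}
We call $\theta$ \emph{separable} on a triangle $T\in\cP_q$ if the vertices of
$T$ can be labeled $\bv$, $\bv+\bd$, $\bv+\bd'$ so that
\begin{equation}\label{eq:sep}
\theta(\bv+r\bd+s\bd')=\theta(\bv+r\bd)+\theta(\bv+s\bd')
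\qquad\text{for all } r,s\ge0 \text{ with } r+s\le1.
\end{equation}
\end{definition}

\subsection{Marking the nonseparable triangles}

\begin{lemma}\label{lem:sep}
Suppose that $X\in E(\pi)$ has no entry in $\Lambda$ and that $T=I(\x^i)$ is a
triangle. Then $\theta$ is separable on $T$.
\end{lemma}

\begin{proof}
Let $\{i,k,n\}=\{1,2,3\}$. Neither $I(\x^k)$ nor $I(\x^n)$ is a vertex. They are
also not two parallel edges, since otherwise some $\ell_j$ would be an integer at
$\x^k$ and $\x^n$, and hence at $\x^i$. So there are linearly independent
$\bd,\bd'\in D$ with $\bd$ parallel to $I(\x^k)$ and $\bd'$ parallel to
$I(\x^n)$. As $T$ has an edge in each of the three directions, we may choose
their signs so that $T=\conv\{\bv,\bv+\bd,\bv+\bd'\}$.

By Lemma~\ref{lem:faces}, any interior point of $T$ is the entry $\y^i$ of a
triple with $\y^k\in\relint I(\x^k)$ and $\y^n\in\relint I(\x^n)$. For small
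$|r|$ and $|s|$, equation \eqref{eq:onface} gives
\[
\sigma_i\,\theta(\y^i+r\bd+s\bd')
=-\sigma_k\,\theta(\y^k-\sigma_i\sigma_k r\bd)
 -\sigma_n\,\theta(\y^n-\sigma_i\sigma_n s\bd').
\]
Thus, near each interior point of the triangle $\{r,s\ge0,\ r+s\le1\}$, the
function $\Theta(r,s)=\theta(\bv+r\bd+s\bd')$ is a function of $r$ plus a
function of $s$. The alternating sum of $\Theta$ over the corners of an
axis-parallel rectangle is additive under subdivision. By compactness it
therefore vanishes for every such rectangle in the interior, and by continuity it
vanishes for $[0,r]\times[0,s]$ whenever $r+s\le1$. Since $\Theta(0,0)=0$, this
is \eqref{eq:sep}.
\end{proof}

Let $\chi$ equal $1$ in the interiors of lower triangles, $-1$ in the interiors
of upper triangles, and $0$ on all edges. Then $\chi(\bv\pm\x)=\pm\chi(\x)$ for
$\bv\in\Lambda$.

\begin{lemma}[First construction]\label{lem:first}
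Let $\psi$ equal $\chi$ on the triangles on which $\theta$ is not separable, and
$0$ elsewhere. Then $\psi\in\bar\Pi_0$.
\end{lemma}

\begin{proof}
The function $\psi$ is periodic and vanishes on $\Lambda$. Let $X\in E(\pi)$. To
show that $\Delta\psi(X)=0$, we may assume that $\psi(\x^i)\ne0$ for some $i$.
Then $T=I(\x^i)$ is a triangle on which $\theta$ is not separable. By
Lemma~\ref{lem:sep}, another entry $\x^k$ lies in $\Lambda$. Let $n$ be the third
index, and put
\[
\varepsilon=-\sigma_i\sigma_n,\qquad
\gamma(\y)=\varepsilon\y-\sigma_k\sigma_n\x^k.
\]
The map $\gamma$ preserves $\cP_q$ and sends $\x^i$ to $\x^n$, so it sends $T$
onto the triangle $I(\x^n)$. By \eqref{eq:onface} and $\theta(\x^k)=0$, we have
$\theta\circ\gamma=\varepsilon\theta$ on $T$. Hence $\theta$ is not separable on
$I(\x^n)$ either, and $\psi(\x^n)=\chi(\gamma(\x^i))=\varepsilon\psi(\x^i)$.
Together with $\psi(\x^k)=0$, this gives $\Delta\psi(X)=0$.
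\end{proof}

\subsection{Moving values along edges}

\begin{lemma}[Second construction]\label{lem:second}
Suppose that $\theta$ is separable on every triangle. Let $\rho$ be an odd map,
with its values represented in $[0,1)$. Then there is a $\psi\in\bar\Pi_0$ with
\begin{equation}\label{eq:edge}
\psi(\bv+s\bd)=\theta(\bv+\rho(s)\bd)
\qquad\text{for all }\bv\in\Lambda,\ \bd\in D,\ s\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:sep}, each of the coordinates $r,s$ of the point
$\x=\bv+r\bd+s\bd'$ agrees modulo $1$ with one of the forms $\pm\ell_j(\x)$. The
two summands are continuous in $r$ and $s$, respectively, and vanish at $0$ and
$1$. So for each triangle $T$ we can choose profiles $g_{T,1},g_{T,2},g_{T,3}$,
one of them zero, such that
\[
\theta(\x)=\sum_{j=1}^3 g_{T,j}\bigl(\ell_j(\x)\bigr)\qquad\text{for }\x\in T.
\]
We make the same choice for triangles that differ by a translation in $\Z^2$.
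Define
\begin{equation}\label{eq:psi}
\psi(\x)=\sum_{j=1}^3 g_{T,j}\bigl(\rho(\ell_j(\x))\bigr)\qquad\text{for }\x\in T.
\end{equation}
Let $[\bv,\bv+\bd]$ be an edge of $T$. Since $\ell_j(\bv)\in\Z$,
$\ell_j(\bd)\in\{0,\pm1\}$, and $\rho$ is odd,
\[
\rho\bigl(\ell_j(\bv+s\bd)\bigr)\equiv\ell_j\bigl(\bv+\rho(s)\bd\bigr)\pmod 1.
\]
So on this edge \eqref{eq:psi} reduces to \eqref{eq:edge}, which does not depend
on $T$ and gives $0$ at both ends. Hence $\psi$ is well defined, periodic, and
zero on $\Lambda$.

Let $X\in E(\pi)$, and let $a=a(X)$ be the circulation \eqref{eq:matrix}. Choose
triangles $T_i\supseteq I(\x^i)$, and give the arc $ij$ of $K_{3,3}$ the profile
$g_{ij}(s)=\sigma_i\,g_{T_i,j}(\sigma_i s)$. Every $b\in Q(a)$ equals $a(Y)$ for
some $Y\in F(X)$, so $\sum_{i,j}g_{ij}(b_{ij})=\Delta\theta(Y)=0$ by
\eqref{eq:onface}. The oddness of $\rho$ and Lemma~\ref{lem:reparam} now give
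\[
\Delta\psi(X)=\sum_{i,j}g_{ij}\bigl(\rho(a_{ij})\bigr)=0.\qedhere
\]
\end{proof}

\begin{remark}
A triangle may take part in many additivity relations, and $\theta$ may be
separable on it in several ways. The hidden interval lemma of \cite{HKX} serves
to reconcile such relations. Here they never need to be compared, because
Lemma~\ref{lem:reparam} applies to each relation separately, whichever profiles
were chosen.
\end{remark}

\section{Proof of Main Result}\label{sec:main}

\begin{theorem}[Hildebrand, K\"oppe, and Xu {\cite[Theorem~7.1]{HKX}}]
\label{thm:main}
Let $\f\in\frac1q\Z^2\setminus\Z^2$, and let $\pi$ be a minimal valid function
for $R_\f(\R^2,\Z^2)$ that is continuous piecewise linear over $\cP_q$. For every
integer $m\ge3$, the following are equivalent:
\begin{enumerate}
\item $\pi$ is a facet for $R_\f(\R^2,\Z^2)$;
\item $\pi$ is extreme for $R_\f(\R^2,\Z^2)$;
\item $\pi|_{\frac1{mq}\Z^2}$ is extreme for $R_\f(\frac1{mq}\Z^2,\Z^2)$.
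\end{enumerate}
\end{theorem}

\begin{proof}
Put $G=\frac1{mq}\Z^2$. The implications (1)~$\Rightarrow$~(2) and
(2)~$\Rightarrow$~(3) are known from \cite{BHKM} and \cite{BHK3}, and we include
the usual arguments.

\medskip
\noindent\textbf{(1) $\Rightarrow$ (2).}
If $\pi=\frac12(\pi^1+\pi^2)$ with $\pi^1,\pi^2$ valid, then
$P(\pi)\subseteq P(\pi^i)$ and so $\pi^i=\pi$ for $i=1,2$.

\medskip
\noindent\textbf{(2) $\Rightarrow$ (3).}
Let $\pi|_G=\frac12(\phi^1+\phi^2)$ with $\phi^1,\phi^2$ valid. By
Theorem~\ref{thm:minimal}, $\pi|_G$ is minimal. So is each $\phi^i$, since
replacing it by a smaller valid function would give a smaller valid average. Let
$\pi^i\ge0$ be the piecewise linear interpolation of $\phi^i$ over $\cP_{mq}$. It
vanishes on $\Z^2$, and it is symmetric because $\x\mapsto\f-\x$ preserves
$\cP_{mq}$. Apply Lemma~\ref{lem:faces}(i) with $mq$ in place of $q$. The function
$\Delta\pi^i$ is affine on each $F(X)$, and at the vertices it equals
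$\Delta\phi^i\ge0$. So $\pi^i$ is subadditive, and hence valid. As $\cP_{mq}$
refines $\cP_q$, we have $\pi=\frac12(\pi^1+\pi^2)$. Thus $\pi^1=\pi^2$ and
$\phi^1=\phi^2$.

\medskip
\noindent\textbf{(3) $\Rightarrow$ (1).}
By Lemma~\ref{lem:grid}, every member of $\bar\Pi$ vanishes on $G$. Let $\pi'$ be
valid with $P(\pi)\subseteq P(\pi')$, and put $\theta=\pi'-\pi$. By
Lemma~\ref{lem:competitor}, $\theta$ is continuous and lies in $\bar\Pi$. Since
$\Lambda\subseteq G$, it lies in $\bar\Pi_0$.

\smallskip
\emph{Step 1: $\theta$ is separable on every triangle.}
The function $\psi$ of Lemma~\ref{lem:first} vanishes on $G$, but it is nonzero
throughout the interior of any triangle on which $\theta$ is not separable.
Because $m\ge3$, every triangle $\conv\{\bv,\bv+\bd,\bv+\bd'\}$ of $\cP_q$ has
the interior point $\bv+\frac1m(\bd+\bd')\in G$. So no such triangle exists.

\smallskip
\emph{Step 2: $\theta$ vanishes on every edge.}
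Let $t\in(0,1)$. Because $m\ge3$, the points $0,\frac1m,-\frac1m$ of $\R/\Z$ are
distinct. Hence there is an odd map with $\rho(\pm\frac1m)=\pm t$ and $\rho=0$
elsewhere. The function $\psi$ of Lemma~\ref{lem:second} vanishes on $G$, so
\[
\theta(\bv+t\bd)=\psi\bigl(\bv+\tfrac1m\bd\bigr)=0
\qquad\text{for all }\bv\in\Lambda,\ \bd\in D.
\]

By \eqref{eq:sep}, $\theta$ now vanishes on every triangle. Thus $\pi'=\pi$, and
$\pi$ is a facet.
\end{proof}

\end{document}
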